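\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{DecoySAg: The Optimal Upload Rate of Secure Aggregation\\ with a Dealer and Server Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
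Additive masking makes each of $N$ users upload about $\log N$ extra bits per model coordinate, and it imposes one modulus on all of them. HeteroSAg eases both problems by letting the server see partial sums. We determine the upload needed to reveal only the total when the server may reply between uploads. Our setting is information-theoretic: there is a trusted dealer, the parties are honest but curious, nobody drops out, only uploads are charged, and the model length tends to infinity. For i.i.d.\ integer-valued updates and at most $T$ users colluding with the server, the optimal average upload rate is exactly
\[
H_1+\sum_{j=2}^{N}\frac{H_j-H_{j-1}}{\max\{j,\,N-T\}},
\]
where $H_j$ is the entropy of a sum of $j$ updates. The protocol that attains this rate, \textit{DecoySAg}, also handles arbitrary inputs with zero error and perfect privacy. With one-bit quantization it needs fewer than $1.82$ bits per coordinate, for every $N$ and against every coalition. With heterogeneous nested quantizers, the overhead of a user is bounded independently of $N$ and of all finer quantizers. The keys are exponentially large and the server relays every upload, so these results describe a fundamental limit and not a deployable system.
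\end{abstract}

\section{Introduction}
In each iteration of federated learning, user $i\in\cN=\{1,\dots,N\}$ computes a model update and compresses it to an integer vector $x_i$. The server needs only
\begin{equation}
S=\sum_{i\in\cN}x_i .
\end{equation}
Secure aggregation (SecAg) \cite{secag} delivers $S$ and hides everything else. Each user adds a random mask to its update, and the masks cancel in the sum. The modulus must be large enough to hold $S$, which has three consequences for the uplink.
\begin{itemize}
\item (Bandwidth expansion) With $N=2^{10}$ users, a one-bit update becomes an eleven-bit upload \cite{autotune}.
\item (Heterogeneity) A user on a slow link gains nothing from a coarse quantizer, because the finest quantizer in the system sets the modulus.
\item (Sparsity) A masked sparse update is no longer sparse \cite{prasad}.
\end{itemize}
Elkordy and Avestimehr \cite{hetero} addressed the first two points with HeteroSAg, which runs SecAg on segments of the model inside small groups of users. In exchange, the server learns the sum of each group on each segment. Their work leaves a basic question open: \textit{how many bits must a user upload if the server is to learn nothing beyond $S$?}

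We answer this question for interactive protocols with keys from a trusted dealer. Throughout, the parties follow the protocol, there are no dropouts, key size and download are not charged, and rates are limits for long models.

\subsection{Main contributions}
\begin{enumerate}
\item We find the optimal average upload rate for every i.i.d.\ source on a finite set of integer vectors, every $N$, and every collusion threshold $T$ (Theorem~\ref{th:cap}). The converse holds for any keys, any feedback, and any number of rounds with a fixed schedule.
\item We show that the logarithmic expansion of quantized updates is unnecessary, even when only two users are honest. For a uniform $K$-level quantizer and arbitrary inputs, $\log K+1.14$ bits per coordinate suffice, and $1.82$ bits suffice for $K=2$ (Corollary~\ref{cor:quant}). Without feedback the rate is unbounded in $N$ (Proposition~\ref{prop:nofb}).
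\item We give achievable rates for arbitrary heterogeneous codebooks (Theorem~\ref{th:ach}). For nested uniform quantizers with $K_0<K_1<\cdots$ levels, a user in group $g$ needs at most $\log K_g+2\log(g+1)+2.38$ bits per coordinate, and nothing is revealed beyond $S$.
\item For one-hot updates in high dimension and arbitrary coalitions, the optimal expansion factor tends to $1+\frac12+\dots+\frac1N$. Without feedback it is at least $N$ in the same limit (Corollary~\ref{cor:sparse}).
\end{enumerate}
The main new tool is a way to hide the unused entries of a secret-shared table among decoys. The decoy counts are chosen by inclusion--exclusion, so that one table is safe against all coalitions at once (Lemma~\ref{lem:decoy}).

\subsection{Related works}
Zhao and Sun \cite{zhaosun} characterized the rates of secure aggregation with correlated keys and dropouts. Recent work also accounts for key distribution \cite{yi} and studies interaction without prior keys \cite{sun}. In this literature the inputs are typically uniform over a finite field. A sum then has the entropy of a single input, so the expansion studied here does not appear.

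The closest converse is due to Chen, \"Ozg\"ur, Cormode and Bharadwaj \cite{chenfreq}. They consider protocols with one input-dependent upload per user, under a condition that too few uploads reveal nothing. They prove that each user must send the entropy of the whole sum. For one-hot inputs of dimension $d\gg N$, this is $\Theta(N\log d)$ bits. Related bounds for modular aggregation appear in \cite{chenprice}. We show that feedback changes the answer to $\Theta(\log N\log d)$ against arbitrary coalitions. Under public-key assumptions, the encodings of Applebaum et al.\ \cite{aikw} achieve online rate one after preprocessing. Our results use no computational assumption.

DecoySAg builds on one-time truth tables \cite{ottt}, packed secret sharing \cite{ramp,packed}, and linear hashing of sums \cite{km}. The list-size estimate for the hash is the argument of Zyablov and Pinsker \cite{zp}. Our converse is in the tradition of entropy bounds for secure computation \cite{dpp,dln}. The harmonic form of the optimal rate resembles that of symmetric multilevel diversity coding \cite{smdc}, although we use no result from that theory. To our knowledge, the decoy construction and the converse are new.

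\section{Background}
Logarithms are to base $2$. For $J\subseteq\cN$, we write $x_J=(x_i)_{i\in J}$ and $x_{-J}=(x_i)_{i\in\cN\setminus J}$. We use three standard tools.

\smallskip\noindent\textbf{Additive sharing.} To share $c\in\Z_\Gamma$, the dealer gives the users uniform values $c_i$ subject to $\sum_i c_i=c$. Any proper subset of the shares is uniform and independent of $c$.

\smallskip\noindent\textbf{One-time truth tables.} Once every user has published its input under a one-time pad, the output is a function of the public transcript and the pads. The dealer can therefore share the output in advance for \emph{every possible} transcript. The users open only the entry of the transcript that occurred.

\smallskip\noindent\textbf{Packed sharing.} Let $M_1,\dots,M_N$ be matrices with $k\ge1$ rows over a prime field $\F_p$, whose columns together span $\F_p^k$. A sharing of $z\in\F_p^k$ is a uniform solution $(P_1,\dots,P_N)$ of $\sum_iM_iP_i=z$. Let $V_J$ be the span of the columns of the matrices $M_i$ with $i\in J$. We call $J$ \emph{spanning} if $V_J=\F_p^k$, and \emph{thin} otherwise. The shares outside a spanning set are uniform. The shares outside a thin set $J$ reveal $z$ modulo $V_J$. If only the sets of size at least $j$ have to be spanning, each share can be $j$ times shorter than $z$.

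\section{Problem Formulation}

\subsection{System model}
There are $N\ge2$ users and one server. User $i$ has a finite codebook $C_i\subset\Z^d$ with $|C_i|\ge2$, and an update $x_i\in C_i^m$ consisting of $m$ blocks. Scalar quantization is the case $d=1$. We consider two input models. In each, a number $r_J$ measures the size of a sum over $J\subseteq\cN$.
\begin{itemize}
\item \textit{Worst-case model.} The updates are arbitrary, and $r_J=\log\big|\sum_{i\in J}C_i\big|$.
\item \textit{Source model.} The updates $X_i$ are independent, and each consists of $m$ i.i.d.\ non-constant blocks. Here $r_J$ is the entropy of one block of $\sum_{i\in J}X_i$.
\end{itemize}
In both models $0<r_J\le r_{\cN}$ for every nonempty $J$.

A dealer gives keys $W_1,\dots,W_N$ to the users and $W_0$ to the server. The keys are independent of the updates, may be arbitrarily correlated, and include all local randomness. The parties then interact, and all traffic passes through the server. The order and the lengths of the uploads are fixed in advance. Between uploads, the server may send any messages to any users. We write $\tau$ for the transcript of all uploads, and $L_i$ for the total number of bits uploaded by user $i$. The server computes its output from $(\tau,W_0)$.

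\smallskip\noindent\textbf{Threat model.} All parties follow the protocol and have unlimited computing power. The server may collude with up to $T$ users, where $0\le T\le N-1$. Put $h=N-T$. For a set $\cH$ of at least $h$ honest users, the coalition knows $x_{-\cH}$ and
\[
\mathrm{View}_{\cH}=(\tau,W_0,W_{-\cH}).
\]

\subsection{Challenges}\label{sec:chal}
\begin{example}
Let the updates be bit vectors. User $i$ uploads $y_i=x_i\oplus\rho_i$, where the pads sum to zero modulo $2$, and the server relays $y=(y_1,\dots,y_N)$. The parity of $S$ is now public. The users release the remaining digits of $S$ from a truth table whose entries are packed $j$ at a time. This costs about $1+(\log N)/j$ bits per coordinate, and it is secure when at least $j$ users are honest.

Suppose that fewer than $j$ users are honest. The coalition then holds linear information about \emph{every} entry of the table, including the entries for uploads that never happened. It can compare two entries that differ in one bit of an honest $y_i$ and test whether that flip raises or lowers the sum. This exposes the pad. Against arbitrary coalitions, the method therefore allows only $j\le2$, and the expansion remains logarithmic.
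\end{example}

The leak in this example comes from the unused entries. The entry that is opened needs much less protection. Once $S\bmod 2^b$ is public, a coalition facing fewer than $2^b$ honest users already knows $S$. The next digit thus has to be hidden only from coalitions facing at least $2^b$ honest users. This suggests releasing the digits in order, at a total cost of
\[
1+\tfrac12+\tfrac14+\cdots\le2
\]
bits per coordinate. To realize this plan, the unused entries must be made harmless for all thin sets simultaneously, at a negligible cost in upload.

\subsection{Performance metric}
\begin{definition}
In the worst-case model, a protocol is \emph{perfect} if its output always equals $S$ and, for every $\cH$ with $|\cH|\ge h$, the law of $\mathrm{View}_{\cH}$ depends on $x$ only through $(S,x_{-\cH})$.

In the source model, a protocol is \emph{$\varepsilon$-secure} if it errs with probability at most $\varepsilon$ and, for every such $\cH$, there is a randomized map $\mathrm{Sim}$ for which $(X,\mathrm{View}_{\cH})$ is within total variation distance $\varepsilon$ of $(X,\mathrm{Sim}(S,X_{-\cH}))$.
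\end{definition}

\begin{definition}
The rates $(R_1,\dots,R_N)$ are \emph{achievable} if, for every $\varepsilon>0$ and all large $m$, some perfect (respectively, $\varepsilon$-secure) protocol has $L_i\le m(R_i+\varepsilon)$ for all $i$.
\end{definition}

\begin{remark}
Correctness alone forces $R_i\ge r_{\{i\}}$. Indeed, given all keys and all other updates, the uploads of user $i$ determine the transcript, and hence its update.
\end{remark}

\section{The proposed DecoySAg}
We describe the decoy tables first, then the protocol, and then its guarantees.

\subsection{Decoy tables}\label{sec:decoy}
Fix packing matrices $M_1,\dots,M_N$. Suppose that every thin set $J$ has a list $\cL_J\subseteq\F_p^k$, with
\begin{equation}\label{eq:lists}
|\cL_\emptyset|\le1,\qquad |\cL_J|\le\Lambda,\qquad \cL_{J'}\subseteq\cL_J\quad\text{for } J'\subseteq J .
\end{equation}
In the protocol, $\cL_\emptyset$ holds the secret, and $\cL_J$ holds candidates that the users outside $J$ can compute by themselves. Put $\gamma=2N$ and $\Gamma=\Lambda(\gamma+2)^N$. For thin $J$ and $z\in\F_p^k$, define
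\begin{equation}\label{eq:mult}
n(J,z)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\gamma^{|J'|}\,\one[z\in\cL_{J'}].
\end{equation}
A \emph{column of type $(J,z)$} is a uniform tuple $(P_1,\dots,P_N)$ subject to $\sum_iM_iP_i\in z+V_J$. Equivalently, it is a sharing of $z$ in which the shares of $J$ have been replaced by noise.

\medskip\noindent\textbf{Algorithm 1 (Decoy table).}
\begin{enumerate}
\item For each thin $J$ and each $z$, draw $n(J,z)$ independent columns of type $(J,z)$.
\item Add independent uniform columns until there are $\Gamma$ columns.
\item Index the columns by $\Z_\Gamma$ in uniformly random order. The \emph{row} $\mathbf P_i$ of user $i$ consists of its components of all columns.
\item If $\cL_\emptyset=\{z\}$, let $c$ be the index of the unique column of type $(\emptyset,z)$. Otherwise, choose $c$ uniformly.
\end{enumerate}

\begin{lemma}[Decoys]\label{lem:decoy}
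Under \eqref{eq:lists}, the numbers $n(J,z)$ are nonnegative and their sum is at most $\Gamma$. Moreover, the following hold for every $\cH\subseteq\cN$.
\begin{enumerate}
\item[(a)] The law of $\mathbf P_{-\cH}$ depends only on the lists $\cL_J$ of the thin sets $J\supseteq\cH$.
\item[(b)] Let $\cL_\emptyset=\{z\}$. The law of $(\mathbf P_{-\cH},c)$ depends only on those lists and, if $\cH$ is thin, on $z$. Given $(\mathbf P_{-\cH},c)$, the shares $(\mathbf P_i(c))_{i\in\cH}$ are uniform subject to $\sum_{i\in\cN}M_i\mathbf P_i(c)=z$.
\end{enumerate}
\end{lemma}

\begin{example}
Let $\cH=\{1,2\}$ be thin. The coalition cannot tell apart columns of the types $(\emptyset,z)$, $(\{1\},z)$, $(\{2\},z)$ and $(\{1,2\},z)$. Each of the four counts may depend on the honest users' keys. Their total is $\gamma^2\,\one[z\in\cL_{\{1,2\}}]$, which the coalition already knows.
\end{example}

\subsection{DecoySAg for heterogeneous codebooks}\label{sec:prot}
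The protocol publishes a linear hash of $S$ in $\nu$ stages. It is specified by a \emph{schedule}, which consists of levels $0=t_0<t_1<\dots<t_\nu=r_{\cN}$ and weights $w_i^s\in[0,1]$ such that, for $s=1,\dots,\nu$,
\begin{align}
w_i^s&=1 &&\text{whenever } t_{s-1}<r_{\{i\}},\label{eq:c1}\\
\sum_{i\in J}w_i^s&\ge1 &&\text{whenever } |J|\ge h\text{ and } t_{s-1}<r_J.\label{eq:c2}
\end{align}
Stage $s$ raises the rate of the public hash from $t_{s-1}$ to $t_s$, and user $i$ pays the fraction $w_i^s$ of this increment. Call user $i$ \emph{committed} in stage $s$ if $t_{s-1}\ge r_{\{i\}}$. Let $s_i$ be the last stage in which it is not committed.

The following public objects are constructed in Appendix~\ref{app:par}. The prime $p$ and the integer $\Lambda$ do not depend on $m$.
\begin{itemize}
\item[(P1)] There are sets $\cT_J\subseteq\F_p^{dm}$, with $\cT_\emptyset=\{0\}$. An input is \emph{admissible} if $\sum_{i\in J}x_i\in\cT_J$ for all $J$. In the worst-case model every input is admissible. In the source model the input is admissible with probability tending to one.
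\item[(P2)] There are matrices $A_s\in\F_p^{k_s\times dm}$, and $A_{\le s}$ denotes the stack of $A_1,\dots,A_s$. If $t_s\ge r_J$, then every fibre of $A_{\le s}$ in $\cT_J$ has at most $\Lambda$ elements. We fix an order on each fibre and number its elements from $0$.
\item[(P3)] There are packing matrices $M_i^s$ with $k_s$ rows and about $w_i^sk_s$ columns. Every set $J$ with $\sum_{i\in J}w_i^s\ge1$ is spanning, and $M_i^s$ is invertible if $w_i^s=1$.
\end{itemize}
The server relays every upload to all users.

\smallskip\noindent\textbf{Step 1 (Rank upload).} User $i$ uploads the rank of $x_i$ in its fibre of $A_{\le s_i}$ in $\cT_{\{i\}}$, plus an independent uniform pad modulo $\Lambda$. It uses rank $0$ if $x_i\notin\cT_{\{i\}}$.

\smallskip\noindent\textbf{Step 2 (Stages $s=1,\dots,\nu$).} For every possible transcript preceding stage $s$, user $i$ holds its row $\mathbf P_i$ of a decoy table and an additive share of the index $c$. The users select the table of the actual transcript and upload their shares of $c$. User $i$ then uploads
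\begin{equation}\label{eq:upload}
Y_i^s=\begin{cases}\mathbf P_i(c)&\text{if $i$ is committed},\\ \mathbf P_i(c)+(M_i^s)^{-1}A_sx_i&\text{otherwise}.\end{cases}
\end{equation}
Everybody computes $\sigma_s=\sum_iM_i^sY_i^s$, which will equal $A_sS$.

\smallskip\noindent\textbf{Step 3 (Decoding).} The users open an additive sharing of the rank of $S$ in its fibre of $A_{\le\nu}$ in $\cT_{\cN}$. The server outputs the element of that rank in the fibre over $(\sigma_1,\dots,\sigma_\nu)$.

\smallskip\noindent\textbf{Key generation.} The dealer draws the pads of Step 1 and then prepares the stages in order. Fix a stage $s$ and \emph{any} string $\tau'$ in the format of a transcript preceding it. Let $\cC$ be the set of users committed in stage $s$.

For each earlier stage $e\le s_i$, the string $\tau'$ and the key of user $i$ determine
\[
u_i^e=M_i^e\big(Y_i^e-\mathbf P_i(c)\big),
\]
where the table and the index are those that $\tau'$ specifies for stage $e$. For $i\in\cC$, let $\hat x_i$ be the element of $\cT_{\{i\}}$ with hash $(u_i^1,\dots,u_i^{s_i})$ and with the rank decrypted from Step 1. Put $\hat x_i=0$ if there is no such element. Note that $u_i^e$ and $\hat x_i$ use no key other than that of user $i$.

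By \eqref{eq:c1} and (P3), every thin set is contained in $\cC$. For thin $J$, let $\cS_J$ be the set of $v\in\F_p^{dm}$ such that
\begin{align}
A_ev&=\sigma_e-\sum_{i\notin\cC}u_i^e&&\text{for all } e<s,\label{eq:s1}\\
v-\sum_{i\in\cC\setminus U}\hat x_i&\in\cT_U&&\text{for all } U\text{ with } J\subseteq U\subseteq\cC.\label{eq:s2}
\end{align}
These are the candidates for $\sum_{i\in\cC}x_i$ as seen from outside $J$. Put
\begin{equation}\label{eq:L}
\cL_J=A_s\cS_J\quad\text{if } |J|\ge h,\qquad\qquad \cL_J=A_s\cS_\emptyset\quad\text{if } |J|<h .
\end{equation}
The dealer runs Algorithm 1 on these lists and shares $c$ additively, with fresh randomness for each $\tau'$.

For Step 3, every possible transcript of Steps 1 and 2 determines $\hat x_i$ for all $i$ in the same way. For each such transcript, the dealer independently shares, modulo $\Lambda$, the rank of $\sum_i\hat x_i$ in its fibre. It shares $0$ if $\sum_i\hat x_i\notin\cT_{\cN}$. The server needs no key.

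\subsection{Theoretical guarantees of DecoySAg}
All proofs are in the Appendix.

\begin{theorem}[Heterogeneous rates]\label{th:ach}
In either input model, and for every schedule satisfying \eqref{eq:c1} and \eqref{eq:c2}, DecoySAg achieves the rates
\[
R_i=\sum_{s=1}^{\nu}w_i^s\,(t_s-t_{s-1})
\]
with $2\nu+2$ rounds of uploads.
\end{theorem}

\begin{theorem}[Optimal upload rate]\label{th:cap}
Consider the source model in which the blocks of all users have the same law, and let $H_j$ be the entropy of a sum of $j$ independent blocks. For all $N\ge2$ and $0\le T\le N-1$, the minimum of $\frac1N\sum_iR_i$ over all achievable rates is
\begin{equation}\label{eq:cap}
R^*=H_1+\sum_{j=2}^{N}\frac{H_j-H_{j-1}}{\max\{j,\,N-T\}}.
\end{equation}
DecoySAg attains it with $R_i=R^*$ for every user.
\end{theorem}

\begin{remark}
The first term of \eqref{eq:cap} is the cost without privacy. The $j$-th term is the entropy that a $j$-th summand adds, divided among $\max\{j,N-T\}$ users. Packed truth tables without decoys give $H_1+(H_N-H_1)/(N-T)$. The decoys therefore matter most when few users are honest or when $H_j$ grows quickly.
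\end{remark}

\begin{corollary}[Quantization]\label{cor:quant}
In the worst-case model, the following rates are achievable for every $N$ and $T$, with zero error and perfect privacy.
\begin{enumerate}
\item[(a)] If all users have the codebook $\{0,\dots,K-1\}$, then $R_i<\log K+1.14$. For $K=2$, $R_i<1.82$.
\item[(b)] Let group $g\in\{0,\dots,G-1\}$ use $K_g$ equally spaced levels on a common interval, including its endpoints, where $K_g-1$ divides $K_{g+1}-1$. Then each user in group $g$ has
\[
R_i<\log K_g+2\log(g+1)+2.38 .
\]
\item[(c)] For arbitrary codebooks with $b_i=\log|C_i|$, $R_i\le b_i\big(1+\ln(r_{\cN}/b_i)\big)$.
\end{enumerate}
\end{corollary}

For comparison, we record the analogue in our model of the bound of \cite{chenfreq}.

\begin{proposition}[No feedback]\label{prop:nofb}
In the setting of Theorem~\ref{th:cap}, suppose that the uploads of each user depend only on its own update and key. Then $R_i\ge H_N$ for every $i$, even when $T=0$.
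\end{proposition}

\begin{corollary}[Sparse updates]\label{cor:sparse}
Let each block be uniform over the $d$ standard basis vectors, and fix $N$ and $T$. As $d\to\infty$,
\[
\frac{R^*}{\log d}\to1+\sum_{j=2}^N\frac1{\max\{j,N-T\}},\qquad\text{whereas}\qquad\frac{H_N}{\log d}\to N .
\]
\end{corollary}

\begin{remark}[Rounds]
A constant rate needs few rounds. For one-bit updates, take $t_1=1$ and $t_{s+1}=t_s+2^{t_s-s+1}$, truncated at $\log(N+1)$. The levels are $1,3,7,39,\dots$. Give every user the weight $2^{-t_{s-1}}$ in stage $s$. This is a schedule, since $t_{s-1}<\log(|J|+1)$ implies $|J|\ge2^{t_{s-1}}$. It has $O(\log^*N)$ stages and rate at most $1+1+\frac12+\frac14+\cdots=3$.
\end{remark}

\begin{remark}[Costs that are not charged]
Each user downloads all uploads and stores a row for every possible transcript. In the worst-case model, the update can be cut into segments of a fixed large length, and the protocol run on each segment. The key size is then linear in $m$, but its constant is at least exponential in $N$.
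\end{remark}

\section{Numerical Evaluation}
Table~\ref{tab} evaluates the rates for $N=2^{10}$, the example used in \cite{autotune,hetero}. The DecoySAg entries are limits as $m\to\infty$, computed from \eqref{eq:cap} and \eqref{eq:unif}. They omit the index shares, which take $N\log(2N+2)+\log\Lambda$ bits per stage, up to rounding. The first two rows are the figures reported in \cite{hetero}. Those two protocols use short keys and tolerate dropouts, so the table compares uploads only.

\begin{table}[h]
\centering
\caption{Upload divided by the size of the quantized update, for $N=2^{10}$.}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Protocol & Server learns & $1$ bit & $16$ bits\\
\midrule
SecAg & the total & $11$ & $1.625$\\
HeteroSAg & sums of groups, by segment & $4$ & $1.25$\\
DecoySAg, any coalition, any inputs & the total & $<1.82$ & $<1.072$\\
DecoySAg, $T\le N/2$, any inputs & the total & $<1.02$ & $<1.002$\\
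Optimum, any coalition, uniform i.i.d.\ bits & the total & $\approx1.58$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
With a dealer and server feedback, the optimal average upload of secure aggregation for i.i.d.\ updates is the harmonic sum \eqref{eq:cap}. The overhead of a uniform quantizer is bounded independently of the number of users. Nested quantizers of different precision can be combined without revealing anything beyond the total.

We have not determined the exact rate for worst-case inputs, or the exact region for unequal codebooks. For one-bit worst-case inputs, arbitrary coalitions and large $N$, our bounds place the optimum between about $1.58$ and $1.82$. It also remains open whether these rates can be reached with short keys, with little download, or in the presence of dropouts and Byzantine users.

\appendix

\section{Proof of Lemma \ref{lem:decoy}}
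\textbf{The counts.} Subsets of thin sets are thin, so \eqref{eq:mult} is well defined. If $z\notin\cL_J$, then all its terms vanish, by the monotonicity in \eqref{eq:lists}. If $z\in\cL_J$ and $j=|J|$, then the term $J'=J$ equals $\gamma^j$. The other terms have total absolute value at most $(\gamma+1)^j-\gamma^j$. Since $(1+1/\gamma)^j\le e^{1/2}<2$, we get $0\le n(J,z)\le(\gamma+1)^j$. The sum of all counts is therefore at most
\[
\Lambda\sum_{J\subseteq\cN}(\gamma+1)^{|J|}=\Lambda(\gamma+2)^N=\Gamma .
\]

\smallskip\noindent\textbf{Part (a).} A projection of the uniform law on an affine space is uniform on the image. Hence, if we delete the components in $\cH$ from a column of type $(J,z)$, the remainder is uniform subject to
\[
\sum_{i\notin\cH}M_iP_i\in z+V_{J\cup\cH}.
\]
If $J\cup\cH$ is spanning, this is no constraint, and we call the column \emph{blank}. The padding columns are also blank. Otherwise we give the column the \emph{visible type} $(J\cup\cH,z)$, which determines the law of its remainder.

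Fix a thin set $U\supseteq\cH$. The sets $J$ with $J\cup\cH=U$ are the sets $(U\setminus\cH)\cup B$ with $B\subseteq\cH$. Substitute \eqref{eq:mult} and exchange the sums. A set $J'\subseteq U$ then contributes $\gamma^{|J'|}\one[z\in\cL_{J'}]$ with the coefficient
\[
(-1)^{|(U\setminus\cH)\setminus J'|}\sum_{B:\ J'\cap\cH\subseteq B\subseteq\cH}(-1)^{|B\setminus J'|}.
\]
The inner sum is $1$ if $\cH\subseteq J'$, and $0$ otherwise. Thus the number of columns of visible type $(U,z)$ is
\begin{equation}\label{eq:visible}
\sum_{J:\ J\cup\cH=U}n(J,z)=\sum_{J':\ \cH\subseteq J'\subseteq U}(-1)^{|U\setminus J'|}\,\gamma^{|J'|}\,\one[z\in\cL_{J'}].
\end{equation}
Only lists of thin supersets of $\cH$ occur on the right. The total number of columns is the constant $\Gamma$, so these lists also determine the number of blank columns. The columns are drawn independently and ordered uniformly. Hence these numbers determine the law of $\mathbf P_{-\cH}$.

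\smallskip\noindent\textbf{Part (b).} The index $c$ is uniform. Given $c$, the column at $c$ is a uniform solution of $\sum_iM_iP_i=z$, and it is independent of the other columns. This proves the last assertion.

The other $\Gamma-1$ columns are in uniformly random order. If $\cH$ is thin, the column at $c$ has visible type $(\cH,z)$. The counts of the others are then those of part (a), with one column of this visible type removed. If $\cH$ is spanning, all columns are blank. In both cases the law of $(\mathbf P_{-\cH},c)$ has the stated dependence. \qed

\section{Proof of Theorem \ref{th:ach}}

\subsection{Public parameters}\label{app:par}
Fix $\delta\in(0,1)$ and put $D=\lceil1/\delta\rceil$. Choose a prime $p\ge ND$ such that reduction modulo $p$ is injective on $\sum_{i\in\cN}C_i$. It is then injective on every partial sumset, and we identify these sets with their images.

\smallskip\noindent\textbf{(P1).} In the worst-case model, put $\cT_J=(\sum_{i\in J}C_i)^m$. In the source model, let $\cT_J$ consist of the values that $\sum_{i\in J}X_i$ takes with probability at least $2^{-mr_J(1+\delta)}$. By the weak law of large numbers and a union bound over $J$, the input is admissible with probability tending to one. In both models, $\cT_\emptyset=\{0\}$ and $|\cT_J|\le2^{mr_J(1+\delta)}$.

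\smallskip\noindent\textbf{(P2).} Let $k_s$ be the least multiple of $D$ with $k_s\log p\ge m(t_s-t_{s-1})(1+4\delta)$. Draw the matrices $A_s$ uniformly and independently. Fix a nonempty $J$ and a stage $s$ with $t_s\ge r_J$.

Any $D+1$ affinely independent points have the same image under $A_{\le s}$ with probability $p^{-D(k_1+\dots+k_s)}$. Also, $(D+1)(1+\delta)\le D(1+3\delta)$. The expected number of such colliding tuples in $\cT_J$ is therefore at most
\[
2^{(D+1)mt_s(1+\delta)}\cdot2^{-Dmt_s(1+4\delta)}\le2^{-D\delta mt_s},
\]
which tends to zero. For large $m$, we can thus fix matrices for which there is no such tuple for any pair $(J,s)$. Every fibre then lies in an affine subspace of dimension less than $D$. Hence (P2) holds with $\Lambda=p^D$. It is trivial for $J=\emptyset$.

\smallskip\noindent\textbf{(P3).} In stage $s$, put $D_i=\lceil Dw_i^s\rceil$. Take a Vandermonde matrix over $\F_p$ with $D$ rows and $\sum_iD_i\le p$ distinct nodes, and assign $D_i$ of its columns to user $i$. Let $M_i^s$ be the Kronecker product of these columns with the identity matrix of order $k_s/D$. A set $J$ is spanning exactly when $\sum_{i\in J}D_i\ge D$, which gives (P3). The set $\cN$ is spanning by \eqref{eq:c2}, since $t_{s-1}<r_{\cN}$.

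\subsection{The lists satisfy the hypothesis of Lemma \ref{lem:decoy}}
Fix a stage $s$ and a string $\tau'$. Enlarging $J$ removes conditions from \eqref{eq:s2}, so the sets $\cS_J$, and hence the lists \eqref{eq:L}, are monotone. Taking $U=\emptyset$ in \eqref{eq:s2} gives $|\cS_\emptyset|\le1$.

Let $J$ be thin with $|J|\ge h$. By (P3) and \eqref{eq:c2}, we have $t_{s-1}\ge r_J$. By \eqref{eq:s1} and the case $U=J$ of \eqref{eq:s2}, a translate of $\cS_J$ lies in one fibre of $A_{\le s-1}$ in $\cT_J$. Hence $|\cS_J|\le\Lambda$, and \eqref{eq:lists} holds.

For such $J$, conditions \eqref{eq:s1} and \eqref{eq:s2} involve $u_i^e$ and $\hat x_i$ only for $i\notin J$. Consequently,
\begin{equation}\label{eq:local}
\cL_J\text{ is a function of $\tau'$ and of the earlier keys of the users outside }J .
\end{equation}

\subsection{Correctness}
Fix an admissible input. We show by induction on $s$ that $\sigma_s=A_sS$. On the actual transcript, \eqref{eq:upload} gives $u_i^e=A_ex_i$. Therefore $\hat x_i=x_i$ for every committed user.

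The vector $v=\sum_{i\in\cC}x_i$ satisfies \eqref{eq:s1} by the induction hypothesis, and it satisfies \eqref{eq:s2} by admissibility. Thus $\cL_\emptyset=\{z\}$ with
\begin{equation}\label{eq:z}
z=A_s\sum_{i\in\cC}x_i .
\end{equation}
The column at $c$ is a sharing of $z$, so $\sigma_s=z+\sum_{i\notin\cC}A_sx_i=A_sS$. After the last stage, $\hat x_i=x_i$ for all $i$. Step 3 therefore opens the rank of $S$, and the server outputs $S$.

\subsection{Privacy}
Fix an admissible input $x$ and a set $\cH$ with $|\cH|\ge h$. We generate the coalition's keys and the transcript in order, using only $(S,x_{-\cH})$. In Step 1, the honest uploads are uniform and independent of the coalition's pads.

Consider stage $s$. Condition on the earlier keys of \emph{all} users, which fixes the transcript $\tau_0$ so far. It suffices to show that the conditional law of the coalition's stage-$s$ keys and the stage-$s$ uploads depends only on
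\begin{equation}\label{eq:known}
\tau_0,\qquad\text{the earlier keys outside }\cH,\qquad S,\qquad x_{-\cH}.
\end{equation}
Under this conditioning, the tables for different strings $\tau'$ are independent. Since $\cH\ne\emptyset$, the coalition's additive shares are uniform and independent of all tables and indices. By \eqref{eq:local}, the data \eqref{eq:known} determine $\cL_J$ for every thin $J\supseteq\cH$ and every $\tau'$.

For $\tau'\ne\tau_0$ nothing is opened, and Lemma~\ref{lem:decoy}(a) gives the law of the coalition's rows.

For $\tau'=\tau_0$ we use Lemma~\ref{lem:decoy}(b). If $\cH$ is thin, then $\cH\subseteq\cC$, so \eqref{eq:z} reads $z=A_s(S-\sum_{i\notin\cC}x_i)$ and is determined by \eqref{eq:known}. If $\cH$ is spanning, $z$ is not needed. In either case \eqref{eq:known} determines the law of $(\mathbf P_{-\cH},c)$.

Now condition also on this pair and on the coalition's additive shares. The coalition's own uploads are then determined. The honest shares of $c$ are uniform subject to their sum. Independently, the honest components of column $c$ are uniform subject to $\sum_iM_i^s\mathbf P_i(c)=z$. After the translation in \eqref{eq:upload}, the uploads $(Y_i^s)_{i\in\cH}$ are uniform subject to
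\[
\sum_{i\in\cN}M_i^sY_i^s=A_sS .
\]
This law involves the honest updates only through $S$, as required.

In Step 3, the coalition's shares are uniform. The honest shares that are opened are uniform subject to a total that is a function of $S$.

Thus, on admissible inputs, the law of $\mathrm{View}_{\cH}$ depends only on $(S,x_{-\cH})$. The protocol is perfect in the worst-case model. In the source model, both the error probability and the simulation distance are at most the probability of an inadmissible input.

\subsection{Rate}
Step 1, Step 3 and the shares of the indices cost each user at most $2\lceil\log\Lambda\rceil+\nu\lceil\log\Gamma\rceil$ bits, which does not depend on $m$. The upload $Y_i^s$ has $D_ik_s/D$ symbols. Hence
\[
L_i\le m(1+4\delta)\sum_{s=1}^\nu(w_i^s+\delta)(t_s-t_{s-1})+O(1).
\]
Since $\delta$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{th:cap}}

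\subsection{Achievability}
Here $r_J=H_{|J|}$, with $H_0=0$. The difference $H_j-H_{j-1}$ is the mutual information between one summand and the sum. It is positive, because the two have positive covariance in some coordinate.

Take $t_j=H_j$ for $j=0,\dots,N$. Put $w_i^1=1$, and $w_i^j=1/\max\{j,h\}$ for $j\ge2$. Condition \eqref{eq:c1} concerns only stage $1$. Condition \eqref{eq:c2} holds because $t_{j-1}<r_J$ means $|J|\ge j$. Theorem~\ref{th:ach} now gives the rate \eqref{eq:cap}.

\subsection{Converse}
Consider an $\varepsilon$-secure protocol with $\varepsilon\le\frac12$ and $\sum_iL_i=O(m)$. Let $h_2$ be the binary entropy function, and put $\eta=\varepsilon+h_2(\varepsilon)$. We write $\alpha\gtrsim\beta$ for $\alpha\ge\beta-O(\eta m+1)$. The implied constant depends on $N$, the codebook and the rates, but not on the number of rounds.

\smallskip\noindent\textbf{Continuity.} If $(Y,Z)$ and $(Y',Z')$ are within total variation distance $\varepsilon$, and $Y,Y'$ take at most $2^\ell$ values with $\ell\ge1$, then
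\begin{equation}\label{eq:cont}
|H(Y\mid Z)-H(Y'\mid Z')|\le h_2(\varepsilon)+\varepsilon\ell\le\eta\ell .
\end{equation}
To see this, couple the two pairs so that they agree on an event $E$ of probability at least $1-\varepsilon$. Then $H(Y\mid Z)\le h_2(\varepsilon)+\varepsilon\ell+\Pr[E]\,H(Y\mid Z,E)$. The last term equals $\Pr[E]\,H(Y'\mid Z',E)$, which is at most $H(Y'\mid Z')$. The other direction is symmetric.

\smallskip\noindent\textbf{Notation.} List the nonempty uploads in order as $Y_1,Y_2,\dots$. Put $Z_{\cH}=(W_0,W_{-\cH})$. For $J\subseteq\cH\subseteq\cN$ and $i\in\cN$, define
\[
e_i(J,\cH)=\sum_{t:\ \text{user $i$ sends }Y_t}H\big(Y_t\mid Y_{<t},\,X_{-J},\,Z_{\cH}\big).
\]
This is the entropy of the uploads of user $i$ for an observer who lacks the updates of $J$ and the keys of $\cH$. It is nondecreasing in $\cH$. It vanishes for $i\notin\cH$, because the feedback is a function of $W_0$ and the earlier uploads. Put
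\[
f_i(J,\cH)=e_i(J,\cH)-e_i(\emptyset,\cH).
\]
The keys are independent of the updates, and $S$ is decodable from $(\tau,W_0)$. The chain rule and Fano's inequality therefore give
\begin{equation}\label{eq:chain}
\sum_{i\in\cH}f_i(J,\cH)=I(X_J;\tau\mid X_{-J},Z_{\cH})\gtrsim mH_{|J|}.
\end{equation}

\smallskip\noindent\textbf{Step 1 (An inequality for every protocol).} Revealing the keys of $\cH\setminus J$ cannot decrease the mutual information in \eqref{eq:chain}, again because the keys are independent of the updates. Hence
\[
\sum_{i\in\cH}f_i(J,\cH)\le\sum_{i\in J}f_i(J,J)\le\sum_{i\in J}\big[e_i(J,\cH)-e_i(\emptyset,J)\big].
\]
Subtracting $\sum_{i\in J}f_i(J,\cH)$ from both ends gives
\begin{equation}\label{eq:key}
\sum_{i\in\cH\setminus J}f_i(J,\cH)\le\sum_{i\in J}\big[e_i(\emptyset,\cH)-e_i(\emptyset,J)\big].
\end{equation}
In words, whatever other users reveal about $X_J$ must be matched by key entropy in the uploads of $J$.

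\smallskip\noindent\textbf{Step 2 (Privacy).} Let $|\cH|\ge h$. Under the simulated law of $(X,\mathrm{View}_{\cH})$, permuting the updates inside $\cH$ changes nothing. Indeed, the updates are i.i.d., and the simulator sees only $(S,X_{-\cH})$. Under that law, $e_i(J,\cH)$ therefore depends on $J\subseteq\cH$ only through $|J|$. Apply \eqref{eq:cont} to each upload and add up the lengths. In the real protocol, this yields
\begin{equation}\label{eq:sym}
|f_i(J,\cH)-f_i(J',\cH)|\le2\eta L_i\qquad\text{for } J,J'\subseteq\cH\text{ with } |J|=|J'| .
\end{equation}

\smallskip\noindent\textbf{Step 3 (Averaging).} Let $\beta_k$ be the average of $e_i(\emptyset,\cH)$ over all $\cH$ of size $k$ and all $i\in\cH$. Fix $1\le a\le k\le N$ with $k\ge h$. Average \eqref{eq:key} over a uniform set $\cH$ of size $k$ and a uniform subset $J\subseteq\cH$ of size $a$. The right side becomes $a(\beta_k-\beta_a)$.

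On the left side, \eqref{eq:sym} lets us replace $f_i(J,\cH)$ by $f_i(J_0,\cH)$, where $J_0$ is one fixed $a$-subset of $\cH$. Each $i\in\cH$ lies outside $J$ with probability $1-a/k$. By \eqref{eq:chain}, the average of the left side is $\gtrsim(1-a/k)\,mH_a$. Thus
\begin{equation}\label{eq:beta}
\beta_k-\beta_a\gtrsim\Big(\frac1a-\frac1k\Big)mH_a .
\end{equation}

\smallskip\noindent\textbf{Step 4 (Telescoping).} We have $L_i\ge e_i(\cN,\cN)$. Hence \eqref{eq:chain}, with $J=\cH=\cN$, gives $\frac1N\sum_iL_i\gtrsim\beta_N+mH_N/N$. Apply \eqref{eq:beta} to $(a,k)=(1,h)$ and to $(a,k)=(j,j+1)$ for $j=h,\dots,N-1$. Since $\beta_1\ge0$,
\begin{align*}
\frac1N\sum_iL_i&\gtrsim m\Big[\Big(1-\frac1h\Big)H_1+\sum_{j=h}^{N-1}\Big(\frac1j-\frac1{j+1}\Big)H_j+\frac{H_N}{N}\Big]\\
&=m\Big[H_1+\frac{H_h-H_1}{h}+\sum_{j=h+1}^{N}\frac{H_j-H_{j-1}}{j}\Big]=mR^* .
\end{align*}
Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$. \qed

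\section{Proof of Corollary \ref{cor:quant}}
\textbf{(a)} Here $r_J=\log(|J|(K-1)+1)$. Take $t_j=\log(j(K-1)+1)$, with the weights used for Theorem~\ref{th:cap}. This gives
\begin{equation}\label{eq:unif}
R_i=\log K+\sum_{j=2}^N\frac1{\max\{j,h\}}\log\frac{j(K-1)+1}{(j-1)(K-1)+1}.
\end{equation}
The sum is at most $\sum_{j\ge2}\frac1j\log\frac j{j-1}=1.137\ldots$. For $K=2$, the whole rate is at most $\sum_{j\ge1}\frac1j\log\frac{j+1}j=1.814\ldots$.

\smallskip
For (b) and (c), we use weights that vary with the level. Suppose that measurable functions $w_i:[0,r_{\cN})\to[0,1]$ satisfy $\sum_{i\in J}w_i(t)\ge1$ for all $J$ and all $t<r_J$. Take the distinct values of $r_J$ as levels, and let $w_i^s$ be the mean of $w_i$ on $[t_{s-1},t_s)$. If $t_{s-1}<r_J$, then $t<r_J$ on this whole interval. Hence \eqref{eq:c2} holds, and the case of singletons gives \eqref{eq:c1}. The resulting rate is $R_i=\int_0^{r_{\cN}}w_i(t)\,dt$.

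\smallskip\noindent\textbf{(b)} Rescale the interval so that the finest quantizer has the levels $0,\dots,K_{G-1}-1$. Put $\theta_g=\log K_g+2\log(g+1)$. For a user in group $g$, take
\[
w_i(t)=\min\Big\{1,\ \one[t<\theta_g]+\sum_{g'\ge g}K_{g'}2^{-t}\,\one[t\ge\theta_{g'}]\Big\}.
\]
Let $t<r_J$, and let $g'$ be the largest group that meets $J$. Since the grids are nested, a sum over $J$ takes at most $|J|K_{g'}$ values. Thus $K_{g'}2^{-t}>1/|J|$.

If $t<\theta_{g'}$, then a member of $J$ in group $g'$ has weight $1$. Otherwise, every member of $J$ has weight at least $1/|J|$. In both cases the weights on $J$ sum to at least $1$. Finally,
\[
R_i\le\theta_g+\log e\sum_{g'\ge0}\frac1{(g'+1)^2}=\theta_g+\frac{\pi^2}{6}\log e<\theta_g+2.38 .
\]

\smallskip\noindent\textbf{(c)} Take $w_i(t)=\min\{1,b_i/t\}$, with $w_i(0)=1$. Let $t<r_J$, and note that $r_J\le\sum_{i\in J}b_i$. Either some member of $J$ has weight $1$, or the weights on $J$ sum to $\sum_{i\in J}b_i/t>1$. The integral of $w_i$ is $b_i+b_i\ln(r_{\cN}/b_i)$. \qed

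\section{Proofs of Proposition \ref{prop:nofb} and Corollary \ref{cor:sparse}}
\textbf{Proposition \ref{prop:nofb}.} Let $V$ consist of $W_0$ and the uploads of all users other than $i$. Without feedback, $I(X_i;V\mid X_{-\{i\}})=0$. Under the simulated law for $\cH=\cN$, the entropy $H(X_j\mid V,X_{-\{j\}})$ is the same for all $j$. By \eqref{eq:cont}, it follows that $I(X_j;V\mid X_{-\{j\}})=O(\eta m)$ for all $j$ in the real protocol. The updates are independent, so
\[
I(X;V)\le\sum_jI(X_j;V\mid X_{-\{j\}})=O(\eta m).
\]
The server decodes $S$ from $V$ and $L_i$ further bits. Fano's inequality gives $L_i\gtrsim H(S)-I(S;V)\gtrsim mH_N$. \qed

\smallskip\noindent\textbf{Corollary \ref{cor:sparse}.} A sum of $j$ basis vectors determines the summands up to their order. Hence $j\log d-\log j!\le H_j\le j\log d$, and $H_j/\log d\to j$. Substituting into \eqref{eq:cap} gives the claim. \qed

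\end{document}
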